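# A Motzkin-Straus Theorem with Cliques, Odd Cycles and Line Graphs of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardoso and Luz embedded the Motzkin-Straus program in a family of quadratic programs $(P_G(\tau))$ whose optimal value $\upsilon_G(\tau)$ equals the stability number $\alpha(G)$ when $\tau\le 1$. For every graph and every $1<\tau\le 2$, we prove that each component of the support of a local maximizer (assumed strict if $\tau=2$) is a vertex, an odd cycle, or the line graph of a tree whose leaves are at even distances. Combinatorial formulas for $\upsilon_G(\tau)$ follow for $1\le\tau\le(1+\sqrt5)/2$ and for $\tau=2$. If $\alpha(G)\ge2$ and $G$ has no $\alpha$-critical edge, we show that $\upsilon_G(\tau)=\alpha(G)$ up to $\tau=\alpha(G)/(\alpha(G)-1)$. The three upper limits on $\tau$ are best possible. We also show that recognizing graphs with convex-QP stability number is NP-complete, and we disprove the conjecture on adverse graphs.

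**Keywords:** Stable sets (05C69); Graphs and matrices (05C50); Programming involving graphs (90C35).

## 1. Introduction

All graphs are finite and simple, with at least one vertex. For a graph $G$ we write $N_G(v)$ and $N_G[v]$ for the open and closed neighborhoods of $v$, $G[U]$ for the subgraph induced by $U$, and $\alpha(G)$ for the stability number. An edge is *$\alpha$-critical* if its deletion increases $\alpha(G)$. Thus $G$ has no such edge exactly when, for every maximum stable set $S$, each vertex outside $S$ has at least two neighbors in $S$. The complete graph, path and cycle of order $m$ are $K_m$, $P_m$ and $C_m$, and $G+H$ is a disjoint union. A tree of order at least three is called *even* if any two of its leaves are at even distance, that is, if all leaves lie in one color class.

The adjacency matrix of $G$ is $A_G$. Its least eigenvalue $\lambda_{min}(A_G)$ does not decrease on passing to an induced subgraph. The all ones vector is $\hat e$. If $B$ is the vertex-edge incidence matrix of $H$, then the line graph $L(H)$ satisfies $A_{L(H)}+2I=B^TB$.

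For $\tau>0$, the program studied in (Cardoso and Luz, 2001) is

$$(P_G(\tau))\qquad \upsilon_G(\tau)=\max\Big\{2\hat e^Tx-x^T\Big(\frac{A_G}{\tau}+I\Big)x:\ x\ge0\Big\}.$$

The theorem of (Motzkin and Straus, 1965) is equivalent to $\upsilon_G(1)=\alpha(G)$. When $\upsilon_G(\tau)=\alpha(G)$, an optimal solution is *spurious* if it is not the characteristic vector of a maximum stable set. Cardoso and Luz proved, in their theorem 2.2, that $\upsilon_G$ is a nondecreasing upper bound on $\alpha(G)$ and that no spurious solution exists for $\tau$ below

$$\tau^*(G)=\sup\{\tau:\upsilon_G(\tau)=\alpha(G)\}\ge1 .$$

Our main purpose is to describe the maximizers and the optimal value beyond $\tau=1$, for all graphs and without assuming convexity.

Four sections follow. Section 2 contains the main theorem, on the supports of local maximizers for $1<\tau\le2$, and the resulting formulas for $\upsilon_G(\tau)$. Section 3 gives a sharp lower bound on $\tau^*(G)$ for graphs without $\alpha$-critical edges. Section 4 determines the complexity of deciding whether $\upsilon_G(\tau)=\alpha(G)$ and deals with adverse graphs. Together, sections 3 and 4 answer the three questions left open in (Cardoso and Luz, 2001). Section 5 has conclusions and open problems.

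## 2. The Maximizers and the Optimal Value of $(P_G(\tau))$ for $1<\tau\le2$

The range $\tau\le1$ is well understood. The regularization of (Bomze, 1997) corresponds to $\tau=1/2$, and its local solutions are supported on stable sets. For $\tau=1$ the optimal solutions are supported on disjoint unions of cliques; see (Pelillo and Jagota, 1995) and (Laurent and Vargas, 2022). Stationary points for general values of the parameter are studied in (Beretta et al, 2023).

The closest earlier result for $\tau>1$ that we know is in (Marcus et al, 2022), where the local maximizers appear as equilibria of a Lotka-Volterra system with interaction strength $1/\tau$. It concerns the components of the support which are trees. For $\tau<2$ such a component is a vertex or a path $P_m$ of even order, and this path appears at the threshold $\tau=2\cos(\pi/(m+1))$. Theorem 2.1 below treats arbitrary components.

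We begin with a standard reduction; compare (Leinster and Meckes, 2016). A local maximizer $x^*$ with support $W$ is an unconstrained local maximizer in the variables indexed by $W$. Hence, if $F$ is a component of $G[W]$ and $x$ is the restriction of $x^*$ to $V(F)$, then

$$R:=A_F+\tau I\ \text{ is positive semidefinite},\qquad Rx=\tau\hat e,\qquad x>0. \tag{1}$$

It follows that the objective value at $x^*$ is $\hat e^Tx^*$. If $R\xi=0$ with $\xi\neq0$, the objective is constant on the line through $x^*$ in direction $\xi$, and we can move along this line until a coordinate vanishes. So $R$ is positive definite when $x^*$ is a strict local maximizer, and also when $x^*$ is an optimal solution of minimal support.

Call a connected graph $F$ *$\tau$-basic* if $A_F+\tau I$ is positive definite and $(A_F+\tau I)^{-1}\hat e>0$. Its *weight* is $w_\tau(F)=\tau\hat e^T(A_F+\tau I)^{-1}\hat e$. An induced subgraph with $\tau$-basic components gives a feasible point whose value is the sum of their weights. Therefore

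$$\upsilon_G(\tau)=\max\Big\{\sum_i w_\tau(F_i):\ F_1+\dots+F_r \text{ is an induced subgraph of } G,\ \text{each } F_i \text{ is } \tau\text{-basic}\Big\}. \tag{2}$$

We also need the classification of (Doob and Cvetković, 1979), in the following form. *If $F$ is connected, of order $m\ge2$, and $M=A_F+2I$ is positive definite, then one of these cases holds:*

- **(a)** $F$ has two nonadjacent vertices with the same neighborhood;
- **(b)** $m\in\{6,7,8\}$ and $\det M=9-m$;
- **(c)** $F=L(H)$, where $H$ is connected and has exactly one cycle, which is odd;
- **(d)** $F=L(T)$, where $T$ is a tree.

We recall why it takes this form. The matrix $M$ is the Gram matrix of a basis, consisting of roots, of an irreducible root lattice. This lattice is $A_m$, $D_m$, $E_6$, $E_7$ or $E_8$ (Brouwer et al, 1989, chapter 3). The last three have determinants $3,2,1$ and give (b).

In the other cases each root has two nonzero coordinates, equal to $\pm1$. The basis is then the edge set of a connected multigraph $H$ on $m+1$ or $m$ coordinates. If $H$ is simple, the nonnegativity of $M$ gives $F=L(H)$. Even cycles have eigenvalue $-2$, so (c) or (d) holds. If $H$ has a double edge, we may write its roots as $e_1+e_2$ and $e_1-e_2$. No other basis vector uses both coordinates, so nonnegativity prevents it from using the second one. This gives (a).

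For $k\ge1$ put

$$\tau_k=2\cos\frac{\pi}{2k+3}.$$

These numbers increase from $\tau_1=(1+\sqrt5)/2$ to the limit $2$.

**THEOREM 2.1.** *Let $G$ be a graph and $1<\tau\le2$. Let $x^*$ be a local maximizer of $(P_G(\tau))$, assumed strict if $\tau=2$, and let $F$ be a component of the subgraph induced by its support.*

*2.1.1. $F$ is a single vertex, an odd cycle, or the line graph of an even tree.*

*2.1.2. Suppose that $\tau<\tau_k$, or that $\tau=\tau_k$ and $x^*$ is strict. Then the cycle in 2.1.1 has length at most $2k+1$, and the tree has diameter at most $2k$. For $k=1$ this says that $F$ is complete.*

**Proof.**

2.1.1. Assume that $F$ has order $m\ge2$, and take $x$ and $R$ as in (1). Every vertex of $F$ has a neighbor, so $Rx=\tau\hat e$ gives

$$0<x_i<1\qquad\forall i\in V(F).$$

Set $\varepsilon=2-\tau$, so that $0\le\varepsilon<1$. The matrix $M=R+\varepsilon I$ is positive definite, and the classification applies. We shall compare $x$ with lattice points and use the semidefiniteness of $R$. Let $z=2M^{-1}\hat e$. Then $Rz=2\hat e-\varepsilon z$, and $z=x$ when $\varepsilon=0$.

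*Claim. We have $z\notin\mathbb Z^m$, and $z\in\frac23\mathbb Z^m$ only if $F=K_2$.*

Suppose that $z\in c\,\mathbb Z^m$, with $c\in\{1,\frac23\}$. It suffices to show that $z=c\hat e$, because then $Mz=2\hat e$ makes $F$ regular of degree $2/c-2$. For $\varepsilon=0$ this follows from $0<z_i<1$. For $\varepsilon>0$ set $\theta=\tau/(2-\varepsilon c)$. Then $R(x-\theta z)=\theta\varepsilon(z-c\hat e)$, and so

$$0\le(x-\theta z)^TR(x-\theta z)=\theta\varepsilon\sum_i(x_i-\theta z_i)(z_i-c).$$

A term with $z_i\le0$ is negative. A term with $z_i\ge2c$ is negative too, since $2c\theta$ equals $2$ or $2\tau/(\tau+1)$ and therefore exceeds $1$. Hence all $z_i$ equal $c$, which proves the claim.

**Case (a) is impossible.** Let $u,u'$ be nonadjacent with the same neighborhood $N$. This set is nonempty. It is a clique, because $C_4$ has eigenvalue $-2$. By (1), $x_u=x_{u'}$ and $\sum_{j\in N}x_j=\tau(1-x_u)$. For $v\in N$ we obtain

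$$\tau=(Rx)_v\ge(\tau-1)x_v+\sum_{j\in N}x_j+2x_u=\tau+(\tau-1)x_v+\varepsilon x_u>\tau .$$

**Case (b) is impossible.** By Cramer's rule, $z\in\frac{2}{\det M}\mathbb Z^m$ with $\det M\in\{1,2,3\}$. This contradicts the claim.

**In case (c), $F$ is an odd cycle.** Let $C$ be the edge set of the cycle of $H$. The incidence matrix $B$ of $H$ is square and nonsingular, and $B^TBz=2\hat e=B^T\hat e$. Hence $Bz=\hat e$. If $\varepsilon=0$, a pendant edge $i$ would have $x_i=z_i=1$. So there is none, and $H$ is a cycle.

Let $\varepsilon>0$. Solving $Bz=\hat e$ from the leaves inwards shows that $z_i\in\mathbb Z$ for $i\notin C$. The entries on two consecutive edges of $C$ then have an integer sum. As $|C|$ is odd, the entries on $C$ lie all in $\mathbb Z$ or all in $\frac12+\mathbb Z$. The claim excludes the first possibility.

Let $\chi$ be the characteristic vector of $C$, and set

$$\delta=\frac{\varepsilon}{2(4-\varepsilon)},\qquad \xi=x-z+\delta\chi .$$

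Note that $0<2\delta<\varepsilon<1$. Let $D$ be the set of edges with exactly one end on the cycle. The vector $R\chi$ equals $4-\varepsilon$ on $C$, $2$ on $D$, and $0$ elsewhere. Since $R(x-z)=\varepsilon(z-\hat e)$,

$$\begin{aligned}0\le\xi^TR\xi={}&\varepsilon\sum_{i\in C}(x_i-z_i+\delta)\big(z_i-\tfrac12\big)+\sum_{i\in D}(x_i-z_i)\big(\varepsilon(z_i-1)+2\delta\big)\\&+\varepsilon\sum_{i\notin C\cup D}(x_i-z_i)(z_i-1).\end{aligned}$$

A term of the first sum vanishes if $z_i=\frac12$, and is negative if $z_i\ge\frac32$ or $z_i\le-\frac12$. The terms of the third sum are nonpositive, because

$$(t-j)(j-1)\le0\quad\text{for } 0<t<1,\ j\in\mathbb Z,\quad\text{with equality only if } j=1. \tag{3}$$

Every term of the second sum is negative, whether $z_i\ge1$ or $z_i\le0$. Therefore $D=\emptyset$, and both $H$ and $F$ are odd cycles.

**In case (d), the tree $T$ is even.** Let $B$ be its incidence matrix, $d=Bx$ and $y=\hat e-x$. The equation in (1) reads

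$$d_u+d_v=2-\varepsilon y_{uv}\qquad\forall uv\in E(T). \tag{4}$$

Every leaf $t$ has $d_t<1$. If $\varepsilon=0$, then $d$ is constant on each color class and the two constants add up to $2$. So all leaves lie in one class.

Let $\varepsilon>0$ and put $s_t=(d_t-1)/\varepsilon$ for $t\in V(T)$. Then (4) becomes $s_u+s_v=-y_{uv}<0$. If $t$ is a leaf with neighbor $t'$, then

$$s_t=-y_{tt'}/\varepsilon<0,\qquad s_{t'}=(1/\varepsilon-1)\,y_{tt'}>0. \tag{5}$$

It is enough to prove that every edge has an end where $s$ is positive. It then has exactly one such end, so $\{t:s_t>0\}$ is a color class, and this class contains no leaf.

Suppose that $g=uv$ is an edge with $s_u\le0$ and $s_v\le0$. By (5), neither $u$ nor $v$ is adjacent to a leaf. In particular, neither is a leaf. For $r\in\{u,v\}$ let $T_r$ be the component of $T-g$ containing $r$. Working from the leaves towards $g$, choose integers $z^r_i$, for $i\in E(T_r)\cup\{g\}$, whose sum over the edges at each vertex of $T_r$ is $1$. Put

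$$\xi^r_i=x_i-z^r_i,\qquad c_r=\xi^r_g\ne0 .$$

For $t\in V(T_r)$ we have $\sum_{i\ni t}\xi^r_i=\varepsilon s_t$. Consequently

$$\sum_{t\in V(T_r)}\Big(\sum_{i\ni t}\xi^r_i\Big)^2=\varepsilon\sum_{t\in V(T_r)}s_t\sum_{i\ni t}\xi^r_i=\varepsilon s_rc_r-\varepsilon\sum_{i\in E(T_r)}y_i\xi^r_i .$$

Since $y_i+\xi_i^r=1-z_i^r$, it follows that

$$\sum_{t\in V(T_r)}\Big(\sum_{i\ni t}\xi^r_i\Big)^2-\varepsilon\sum_{i\in E(T_r)}(\xi^r_i)^2=\varepsilon s_rc_r+\varepsilon\sum_{i\in E(T_r)}(x_i-z^r_i)(z^r_i-1)<\varepsilon s_rc_r. \tag{6}$$

The inequality comes from (3). It is strict because $r$ has a neighbor in $T_r$ of degree at least two, and the integers on the edges at that neighbor cannot all be $1$.

Define $\xi\in\mathbb R^{E(T)}$ by $\xi_i=\xi^r_i/c_r$ on $E(T_r)\cup\{g\}$. Both choices of $r$ give $\xi_g=1$. Dividing (6) by $c_r^2$ and adding the two inequalities, we get

$$0\le\xi^TR\xi=\|B\xi\|^2-\varepsilon\|\xi\|^2<\varepsilon\Big(\frac{s_u}{c_u}+\frac{s_v}{c_v}-1\Big).$$

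Now $c_r$ differs from $x_g$ by an integer, so either $c_r>0$ or $c_r\le-y_g$. As $s_r\le0$, both cases give $s_r/c_r\le-s_r/y_g$. The last bracket is thus at most $-(s_u+s_v)/y_g-1=0$, a contradiction.

2.1.2. An odd cycle of length greater than $2k+1$ contains an induced $P_{2k+2}$. An even tree has even diameter, so if that diameter exceeds $2k$, its line graph also contains an induced $P_{2k+2}$. This path has least eigenvalue $-\tau_k$. By (1) its presence forces $\tau\ge\tau_k$, and $\tau>\tau_k$ if $x^*$ is strict. Finally, triangles and line graphs of stars are complete. ■

At the two ends of the interval, the $\tau$-basic graphs and their weights can be listed explicitly. Let $T$ be a tree with at least one edge, with color classes $X,Y$ of sizes $p,q$. For an edge $uv$ with $u\in X$, let $p_{uv}$ and $q_{uv}$ count the vertices of $X$ and $Y$ in the component of $T-uv$ containing $u$. Call $T$ *proportional* if $p_{uv}/p>q_{uv}/q$ for every edge.

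**THEOREM 2.2.** *Let $G$ be any graph.*

*2.2.1. If $1\le\tau\le(1+\sqrt5)/2$, then*

$$\upsilon_G(\tau)=\max\Big\{\sum_{i=1}^r\frac{\tau n_i}{\tau+n_i-1}:\ K_{n_1}+\dots+K_{n_r}\text{ is an induced subgraph of }G\Big\}. \tag{7}$$

*2.2.2. The value $\upsilon_G(2)$ is the largest total weight of an induced subgraph whose components are odd cycles or line graphs of proportional trees. Here $C_m$ has weight $m/2$, and $L(T)$ has weight $2pq/(p+q)$, where $p,q$ are the sizes of the color classes of $T$.*

**Proof.** A connected $h$-regular graph $F$ of order $m$ is $\tau$-basic exactly when $\tau>-\lambda_{min}(A_F)$, and its weight is then $\tau m/(\tau+h)$.

2.2.1. For $\tau=1$ this is the Motzkin-Straus theorem. Let $\tau>1$. If $F$ is $\tau$-basic, then $(P_F(\tau))$ has a strictly concave objective and a maximizer of full support. So theorem 2.1 applies to $F$, and the $\tau$-basic graphs are exactly the complete graphs. Now use (2).

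2.2.2. Odd cycles are $2$-basic, with the stated weight. By (2) and theorem 2.1, it remains to examine $F=L(T)$ for a tree $T$, including $K_1=L(K_2)$. The matrix $B^TB$ is positive definite. Let $x$ solve $B^TBx=2\hat e$, and put $d=Bx$. Then $d_u+d_v=2$ on every edge, and the sum of $d$ over either color class is $\hat e^Tx$. Hence $d=2q/(p+q)$ on $X$, $d=2p/(p+q)$ on $Y$, and $\hat e^Tx=2pq/(p+q)$.

For an edge $uv$ with $u\in X$, sum $d$ over the component of $T-uv$ containing $u$, with sign $+$ on $X$ and $-$ on $Y$. This gives

$$x_{uv}=\frac{2(q\,p_{uv}-p\,q_{uv})}{p+q}.$$

So $x>0$ if and only if $T$ is proportional. ■

No $\tau$-basic graph $F$ can be omitted from (2), since the only optimal solution of $(P_F(\tau))$ has full support. The two theorems are therefore sharp in the following ways.

- The cycle $C_{2k+3}$ is $\tau$-basic for every $\tau>\tau_k$. So no threshold in 2.1.2 can be raised, and (7) fails for $C_5$ whenever $\tau>(1+\sqrt5)/2$.

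- The cycle $C_4$ is $\tau$-basic for every $\tau>2$. So 2.1.1 fails for all such $\tau$.

- Every tree $T_0$ with an edge is a subtree of a proportional tree, so no line graph of a tree can be forbidden as an induced subgraph in 2.1.1. To see this, fix an integer $b$ larger than the maximum degree of $T_0$. Put the value $1$ on each edge, and prescribe the vertex sums $b$ on $X$ and $b+1$ on $Y$. While some vertex has a deficit, attach to it a new pendant edge carrying that deficit. Along each new path the deficits at successive vertices of $X$ drop by one, so the process stops. Multiplying by $2/(2b+1)$ gives a positive solution of $B^TBx=2\hat e$.

## 3. The Values of $\tau$ for which $\upsilon_G(\tau)=\alpha(G)$

For a stable set $S$, consider the condition

$$|N_G(v)\cap S|\ge\tau\qquad\forall v\notin S. \tag{8}$$

If $\upsilon_G(\tau)=\alpha(G)$, then (8) holds for every maximum stable set. For $\tau\ge-\lambda_{min}(A_G)$ the converse is true; see (Luz, 1995) and (Cardoso and Luz, 2001). The latter paper asks whether the converse also holds for $1<\tau<-\lambda_{min}(A_G)$. Up to the golden ratio, section 2 supplies an exact criterion.

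**COROLLARY 3.1.** *Let $1<\tau\le\tau_1$. Then $\upsilon_G(\tau)=\alpha(G)$ if and only if every induced subgraph $K_{n_1}+\dots+K_{n_r}$ satisfies $\sum_i \tau n_i/(\tau+n_i-1)\le\alpha(G)$. If this holds and $\tau<\tau_1$, then spurious optimal solutions are absent if and only if the inequality is strict whenever some $n_i\ge2$.*

**Proof.** The first assertion is (7). For $\tau<\tau_1$, theorem 2.1 and (1) show that every optimal solution is supported on such a subgraph and equals $\tau/(\tau+n_i-1)$ on $K_{n_i}$. This gives the second. ■

It is shown in (Laurent and Vargas, 2022) that the Motzkin-Straus program has finitely many optimal solutions exactly when $G$ has no $\alpha$-critical edge. The same property separates two ranges of $\tau^*(G)$, with a gap between them. The proof sums the optimality equations over a stable set, as in theorem 2.5 of (Cardoso and Luz, 2001).

**THEOREM 3.1.** *Let $a\ge2$ be an integer.*

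*3.1.1. If $\alpha(G)=a$ and $G$ has an $\alpha$-critical edge, then $\tau^*(G)=1$.*

*3.1.2. If $\alpha(G)=a$ and $G$ has no $\alpha$-critical edge, then $\upsilon_G(\tau)=a$ for $1<\tau\le a/(a-1)$. If moreover $\tau<2$, there is no spurious optimal solution.*

*3.1.3. For every $\tau>a/(a-1)$ there is a graph $G$ with $\upsilon_G(\tau)>\alpha(G)=a$ which has a unique maximum stable set $S$, and in which every vertex outside $S$ is adjacent to all of $S$.*

**Proof.**

3.1.1. An $\alpha$-critical edge lies in an induced $K_2+(a-1)K_1$. For $\tau>1$ this subgraph has weight $a-1+2\tau/(\tau+1)>a$.

3.1.2. Let $x$ be optimal, with support $W$, and let $S$ be a maximum stable set of $G[W]$. Adding the equations (1) over $S$ gives

$$\tau|S|=\tau\sum_{i\in S}x_i+\sum_{j\in W\setminus S}|N_G(j)\cap S|\,x_j. \tag{9}$$

Each $j\in W\setminus S$ has a neighbor in $S$, so

$$\tau|S|>\hat e^Tx=\upsilon_G(\tau)\ge a\ge\tau(a-1).$$

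Hence $|S|=a$, and each $j\notin S$ has at least two neighbors in $S$. Now (9) yields

$$\tau a\ge\tau\,\upsilon_G(\tau)+(2-\tau)\sum_{j\in W\setminus S}x_j .$$

Since $\tau\le2$, we get $\upsilon_G(\tau)=a$. If $\tau<2$ we also get $W=S$, and by (1) $x$ is the characteristic vector of $S$.

3.1.3. Join a stable set $S$ of size $a$ to all vertices of $(a-1)K_m$. Then $S$ is the only maximum stable set. By (2), $\upsilon_G(\tau)\ge(a-1)\tau m/(\tau+m-1)$, which exceeds $a$ for large $m$. ■

This answers the question above. Among graphs with stability number $a\ge2$, condition (8) on all maximum stable sets is sufficient for $1<\tau\le a/(a-1)$. It is not sufficient for any $\tau$ with $a/(a-1)<\tau\le a$, and for $\tau>a$ no graph with an edge satisfies it. The counterexamples have $\tau<-\lambda_{min}(A_G)$, because the condition is sufficient otherwise. Taking $a$ large gives a counterexample for each $\tau>1$.

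## 4. Complexity of Recognizing the Equality $\upsilon_G(\tau)=\alpha(G)$

A graph with at least one edge has *convex-QP stability number* if $\upsilon_G(-\lambda_{min}(A_G))=\alpha(G)$. In (Cardoso and Luz, 2001) this property is recognized in polynomial time when $\lambda_{min}(A_G)$ is not an integer, and in some hereditary classes. The general problem is still listed as open in the survey (Cardoso, 2018). We settle all integer values of the least eigenvalue. The reduction uses the classical correspondence between colorings of a graph and stable sets of its Cartesian product with a complete graph.

**THEOREM 4.1.** *Deciding whether a graph has convex-QP stability number is polynomial for graphs with $\lambda_{min}(A_G)\ge-2$. It is NP-complete in general and, for each fixed integer $k\ge3$, on $2k$-regular graphs with $\lambda_{min}(A_G)=-k$.*

**Proof.** For the first assertion we may assume that $\lambda_{min}(A_G)\in\{-1,-2\}$. The convex program is solvable exactly in polynomial time (Kozlov et al, 1979), so it suffices to compute $\alpha(G)$. By (Cameron et al, 1976), each component is a generalized line graph or belongs to a fixed finite list.

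A generalized line graph arises from a line graph by replacing certain vertices by two nonadjacent copies. Keep one vertex from each class of vertices with equal neighborhoods, and weight it by the size of its class. The result is a line graph whose maximum stable set weight is the required stability number. A root graph and a maximum weight matching in it are found in polynomial time (Roussopoulos, 1973), (Edmonds, 1965).

For membership in NP, a certificate is a stable set $S$ satisfying (8) with $\tau=-\lambda_{min}(A_G)$. Its characteristic vector satisfies the optimality conditions of the convex program, so $\upsilon_G(\tau)=|S|\le\alpha(G)$. The certificate is checked by testing whether $A_G+\sigma I$ is positive semidefinite, where $\sigma=\min_{v\notin S}|N_G(v)\cap S|$.

Deciding whether a cubic graph $Z$ is $3$-edge-colorable is NP-complete (Holyer, 1981). Put $G_2=L(Z)$ and $G_k=G_{k-1}\square K_3$. The graph $G_2$ is $4$-regular, and its least eigenvalue is $-2$ because $Z$ has more edges than vertices. Hence $G_k$ is $2k$-regular with least eigenvalue $-k$. The vector $\hat e/3$ is stationary for the concave objective of $(P_{G_k}(k))$, so $\upsilon_{G_k}(k)=|V(G_k)|/3$.

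A stable set of this size meets every triangle $\{v\}\times K_3$ once. It therefore defines a $3$-coloring of $G_{k-1}$, and so of its subgraph $L(Z)$. Conversely, a $3$-coloring of $L(Z)$ extends to $G_k$ by adding coordinates modulo $3$, and its largest class has at least $|V(G_k)|/3$ vertices. ■

For a fixed parameter the relevant class is $\Theta_2^p$, the problems solvable in polynomial time with logarithmically many queries to an NP oracle.

**THEOREM 4.2.** *For every fixed rational $\tau>1$, deciding whether $\upsilon_G(\tau)=\alpha(G)$ is $\Theta_2^p$-complete.*

**Proof.** Binary search finds $\alpha(G)$. One more query asks whether some subgraph in (2) has larger weight. This proves membership.

Comparing the clique numbers of two graphs is $\Theta_2^p$-complete (Spakowski and Vogel, 2000). Equivalently, so is deciding whether $\alpha(G_1)>\alpha(G_2)$. Let $m=\lceil\tau\rceil\ge2$, and obtain $G_i'$ from $G_i$ by replacing each vertex by $m$ nonadjacent copies. If $x\ge0$ has averages $\bar x$ over the copies, its objective value in $(P_{G_i'}(\tau))$ is at most

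$$m\Big(2\hat e^T\bar x-\|\bar x\|^2-\frac m\tau\,\bar x^TA_{G_i}\bar x\Big)\le m\,\upsilon_{G_i}(1).$$

Thus $\upsilon_{G_i'}(\tau)=\alpha(G_i')=m\alpha(G_i)$. Let $G$ be obtained from $H_1=G_1'$ and $H_2=G_2'+K_2$ by adding all edges between them.

- If $\alpha(G_1)\le\alpha(G_2)$, then $\alpha(G)=m\alpha(G_2)+1<\upsilon_{H_2}(\tau)\le\upsilon_G(\tau)$.

- If $\alpha(G_1)>\alpha(G_2)$, then $a=\alpha(G)=m\alpha(G_1)$ satisfies $a\ge\tau$ and $a\ge m\alpha(G_2)+2\ge\upsilon_{H_2}(\tau)$. Optimizing along rays shows that $\upsilon_H(\tau)\le a$ if and only if $x^T(A_H/\tau+I)x\ge(\hat e^Tx)^2/a$ for all $x\ge0$. So, if $x\ge0$ has sums $t_1,t_2$ on $H_1,H_2$, then
$$x^T\Big(\frac{A_G}\tau+I\Big)x\ge\frac{t_1^2+t_2^2}{a}+\frac{2t_1t_2}{\tau}\ge\frac{(t_1+t_2)^2}{a}.$$
Hence $\upsilon_G(\tau)=a$. ■

The recognition procedure of Cardoso and Luz gives no answer on *adverse* graphs. These are the graphs $G$ without isolated vertices for which $\tau=-\lambda_{min}(A_G)$ and $\upsilon_G(\tau)$ are integers, and both are unchanged by deleting any neighborhood $N_G(v)$. A claw-free adverse graph with $\tau=2$ is *claw-free-adverse* if every vertex is the midpoint of an induced $P_5$ and $N_G(u)\not\subseteq N_G[v]$ for all $u\ne v$.

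The question whether a graph of either kind can fail to have convex-QP stability number is raised in (Cardoso and Luz, 2001). It was later conjectured that this cannot happen; see (Cardoso and Luz, 2016) and conjecture 4.2 in (Cardoso, 2018).

**THEOREM 4.3.** *Let $H$ consist of three copies of $K_6$ which share one vertex and are otherwise disjoint. Then $G=L(H)$ is connected and claw-free-adverse, but $\alpha(G)=7<8=\upsilon_G(2)$.*

**Proof.** The graph $H$ has $16$ vertices and a matching of size $7$. Deleting the shared vertex leaves three odd components, so there is no perfect matching and $\alpha(G)=7$.

For any graph $H'$ with incidence matrix $B$, the objective of $(P_{L(H')}(2))$ equals $\frac12\big(|V(H')|-\|Bx-\hat e\|^2\big)$. If $V(H')$ splits into cliques of order at least two, then $Bx=\hat e$ has a nonnegative solution, and the optimal value is $|V(H')|/2$. Since $K_6+2K_5$ spans $H$, we get $\upsilon_G(2)=8$.

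For an edge $g=uv$ of $H$ we have $G-N_G(g)=K_1+L(H-u-v)$, and $K_4+2K_5$ spans $H-u-v$. The optimal value is again $1+7=8$. All these line graphs contain an induced $C_4$, so they have least eigenvalue $-2$. Thus $G$ is adverse. As the line graph of a connected graph, it is connected and claw-free.

Each edge of $K_6$ is the middle edge of a Hamiltonian path, which gives the required $P_5$. Finally, let $g\ne h$ be edges of $H$, and let $u$ be an end of $g$ not on $h$. As $u$ has at least five neighbors, some edge at $u$ belongs to $N_G(g)\setminus N_G[h]$. ■

## 5. Conclusions and Open Problems

For $1<\tau\le2$, the role of stable sets in the Motzkin-Straus theorem is taken by induced subgraphs whose components are vertices, odd cycles and line graphs of even trees. Cliques suffice exactly up to the golden ratio. The three questions of Cardoso and Luz have the following answers. Condition (8) on all maximum stable sets is not sufficient in general, recognizing convex-QP stability number is NP-complete, and a claw-free-adverse graph need not have convex-QP stability number.

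For $(1+\sqrt5)/2<\tau<2$, theorem 2.1 gives the form of every $\tau$-basic graph. However, whether the line graph of a given even tree is $\tau$-basic is still decided by the matrix test in the definition. A combinatorial criterion, like proportionality at $\tau=2$, remains to be found. We also leave open the complexity of computing $\upsilon_G(\tau)$ on line graphs for fixed rational $1<\tau<2$.
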